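# A short proof of the prediction bound for total variation regularized least squares of any order

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the oracle inequality of van de Geer and Ortelli for least squares with an $\ell_1$-penalty on $N$th order differences. Their interpolating vector is obtained from a system of linear equations. We replace it by samples of the single function $(1-y^{N-1/2})^N$. The proof is then the same for every $N\in\mathbb N$ and needs no condition on the distances between the jumps.

## 1 Introduction

Regularization by total variation (TV) goes back to Rudin et al. [1992]. Its higher order version, known as trend filtering, appears in Steidl et al. [2006] and is studied in Tibshirani [2014] and Guntuboyina et al. [2020]. One observes $Y=f^0+\epsilon\in\mathbb R^n$, where $\epsilon$ has i.i.d. standard Gaussian entries. The estimator of order $N<n$ is
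$$\hat f:=\arg\min_{f\in\mathbb R^n}\Big\{\|Y-f\|_2^2/n+2\lambda\|Df\|_1\Big\},\tag{1}$$
where
$$(Df)_j:=\sum_{l=0}^N(-1)^l\binom Nl f_{j-l},\qquad j\in\mathcal D:=\{N+1,\dots,n\}.$$

The main theorem of van de Geer and Ortelli [2019] is an oracle inequality showing that $\hat f$ adapts to the sparsity of $Df^0$. Its hard part is to find a vector that interpolates given signs, leaves room for the noise, and has small $N$th order differences. For this they cut each interval between two jumps into $N+1$ or $N+2$ pieces, according to the parity of $N$. They then match differences at the cuts by solving about $N^2/2$ linear equations. It remains to check that the solution is monotone between the jumps. The journal version, Ortelli and van de Geer [2021], does so separately for $N=1,2,3,4$ and states the theorem for these orders only. Chatterjee [2024, Section 7] lists general $N$ as unsettled.

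In this paper we write the vector down directly. On each side of a jump it is, up to sign and scale,
$$\varphi(y):=\big(1-y^{N-1/2}\big)^N,\qquad 0\le y\le1.\tag{2}$$
The pieces join automatically, and the bound that monotonicity was needed for becomes $x^N\le x$ on $[0,1]$. There are no equations to solve and no cases according to $N$. We also do without the general analysis problem and its matrix formulas for mock variables.

The surrounding scheme is not new. Projecting the noise comes from Dalalyan et al. [2017]. Effective sparsity, its bound by interpolating vectors and the use of piecewise polynomials come from van de Geer and Ortelli, who credit the dual certificates of Candès and Fernandez-Granda [2014]. The noiseless interpolation problem, that of finding a short subgradient, is treated for all $N$ by Guntuboyina et al. [2020]. Controlling differences by derivatives is a standard device, and functions shaped like (2) are familiar as smoothing kernels. Our contribution is to show that (2) solves the noisy interpolation problem. Everything we use is proved below, apart from two Gaussian tail bounds.

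### 1.1 Organization of the paper

Section 2 recalls effective sparsity and Section 3 states the theorem. Section 4 bounds the noise and Section 5 completes the proof. Section 6 is a supplement: it obtains the sign-dependent bound of the journal version for all $N$. Section 7 has some closing remarks.

### 1.2 Some notation

Write $\|f\|_n^2:=\|f\|_2^2/n$ and $a:=N-\frac12$. Fix a set $S=\{t_1<\dots<t_s\}\subsetneq\mathcal D$ and put $t_0:=N$, $t_{s+1}:=n+1$. We call $t_0,\dots,t_{s+1}$ the knots. For $1\le k\le s+1$ and $x\in\mathbb R$ let
$$d_k:=t_k-t_{k-1},\qquad h_k:=d_k/2,\qquad d_\infty:=\max_k d_k,\qquad \delta(x):=\min_{0\le l\le s+1}|x-t_l|.$$
The matrices $D_S$ and $D_{-S}$ consist of the rows of $D$ indexed by $S$ and $\mathcal D\setminus S$. A prime denotes transposition, and products of vectors are entry-wise. For $u>0$ set
$$\lambda_S(u):=\sqrt{\frac{2\log(2(n-N-s))+2u}{n}}.$$

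## 2 Effective sparsity and interpolating vectors

**Definition 2.1** For weights $w\in[0,1]^{\mathcal D\setminus S}$ and signs $z\in\{\pm1\}^s$ let
$$\Gamma(z,w):=\max_{\|g\|_n\le1}\Big\{z'D_Sg-\|(1-w)D_{-S}g\|_1\Big\},\qquad\Gamma(S,w):=\max_z\Gamma(z,w).$$

By homogeneity, $\Gamma^2(S,w)$ is the weighted effective sparsity of van de Geer and Ortelli [2019]. The next lemma is theirs.

**Lemma 2.1** *Suppose $q\in\mathbb R^{\mathcal D}$ has $q_{t_k}=z_k$ for $1\le k\le s$ and $|q_j|\le1-w_j$ for $j\notin S$. Then $\Gamma^2(z,w)\le n\|D'q\|_2^2$.*

**Proof of Lemma 2.1.** For every $g$,
$$z'D_Sg-\|(1-w)D_{-S}g\|_1\le q'Dg\le\sqrt n\,\|D'q\|_2\|g\|_n.\qquad\square$$

## 3 TV regularization of differences of any order

**Theorem 3.1** *Let $N\in\mathbb N$ and $u,v>0$. Take*
$$\lambda\ge\frac{\lambda_S(u)}{\sqrt n}\Big(\frac{d_\infty}2\Big)^{a},\qquad w_j:=\frac{\lambda_S(u)}{\sqrt n\,\lambda}\,\delta(j)^a,\quad j\in\mathcal D\setminus S.\tag{3}$$
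*With probability at least $1-e^{-u}-e^{-v}$, for all $f\in\mathbb R^n$,*
$$\|\hat f-f^0\|_n^2\le\|f-f^0\|_n^2+\bigg(\sqrt{\frac{N(s+1)}n}+\sqrt{\frac{2v}n}+\lambda\Gamma(S,w)\bigg)^2+4\lambda\|D_{-S}f\|_1.\tag{4}$$
*Moreover, with $C_N^2:=2(2N)^{4N+2}$,*
$$\Gamma^2(S,w)\le C_N^2\sum_{k=1}^{s+1}\frac{n(1+\log d_k)}{d_k^{2N-1}}.\tag{5}$$

The idea is as follows. At distance $\delta$ from the knots the noise has size $\delta^a$, so the interpolating vector must move away from $\pm1$ at this rate. The inner exponent in (2) achieves that. The outer exponent produces a zero of order $N$ halfway to the next knot, so that any sign can follow. The $N$th derivative of $\varphi$ is of order $y^{-1/2}$, and summing its square gives the logarithm in (5).

**Remark 3.1** This is Theorem 3.1 of van de Geer and Ortelli [2019], read with the exponents and the term $D_{-S}f$ used in their corollaries, in their Subsection 8.7 and in the journal version. There are two differences of convention, and in both we follow the journal version.

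First, they put $t_{s+1}=n$. Our choice at most doubles $d_\infty$ and can only decrease the sum in (5), so their constant $c_N$ may be taken to be $1$.

Second, they write $\log d_k$ for $1+\log d_k$. For $d_k\ge2$ these agree up to a factor $3$. For $d_k=1$ the extra term is necessary: if $N=1$ and $S=\{t,t+1\}$, a spike at $t$ gives $\Gamma^2(S,w)\ge4n$ for any weights.

**Corollary 3.1** *Suppose that $D_{-S}f^0=0$ and that $d_k\ge\gamma d_\infty$ for all $k$ and some $\gamma>0$. Take $u=v=\log n$ and the smallest $\lambda$ allowed by (3). With probability at least $1-2/n$,*
$$\|\hat f-f^0\|_n^2\le C\,\frac{s+1}n\,\log\Big(\frac{en}{s+1}\Big)\log n,$$
*where $C$ depends only on $N$ and $\gamma$.*

To see this, take $f=f^0$ and use $\sum_kd_k\le n$ and the concavity of the logarithm.

## 4 Projecting on piecewise polynomials

Write $\rho:=\sqrt{N(s+1)/n}+\sqrt{2v/n}$. We use two standard bounds. A standard Gaussian $Z$ has $\mathbb P(|Z|>x)\le2e^{-x^2/2}$. A chi-square variable with $r$ degrees of freedom exceeds $(\sqrt r+\sqrt{2v})^2$ with probability at most $e^{-v}$ (Laurent and Massart [2000], Lemma 1).

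**Lemma 4.1** *With probability at least $1-e^{-u}-e^{-v}$,*
$$|\epsilon'g|/n\le\rho\|g\|_n+\lambda\|wD_{-S}g\|_1\qquad\text{for all }g\in\mathbb R^n.$$

**Proof of Lemma 4.1.** Cut $\{1,\dots,n\}$ into blocks starting at $1,t_1,\dots,t_s$. Let $V$ be the space of vectors that are polynomials of degree less than $N$ on each block. Let $\Pi$ be the orthogonal projection on $V$. Note that $\dim V\le N(s+1)$. Define the falling factorial vectors (see Tibshirani [2014])
$$\psi_j(i):=P(i-j)1\{i\ge j\},\quad j\in\mathcal D,\qquad\text{where } P(x):=\prod_{l=1}^{N-1}\Big(1+\frac xl\Big).$$
By Pascal's rule $D\psi_j$ is the $j$th unit vector. Hence $g-\sum_j(Dg)_j\psi_j$ is annihilated by $D$. It is thus a polynomial of degree less than $N$ and lies in $V$. Therefore
$$\epsilon'g=\epsilon'\Pi g+\sum_{j\in\mathcal D}(Dg)_j\,\epsilon'(I-\Pi)\psi_j.\tag{6}$$

Let $t_{k-1}\le j<t_k$. We can turn $\psi_j$ into an element of $V$ by moving the threshold in its indicator to $t_k$, or to the start of the block containing $j$. The first move removes the entries $P(r)$, $0\le r<t_k-j$. The non-zero entries added by the second move are among $\pm P(r)$, $0\le r<j-t_{k-1}$. This holds because the block starts no earlier than $t_{k-1}-N+1$, while $P$ vanishes at $-1,\dots,-(N-1)$ and $|P(-N-r)|=P(r)$. As $P(r)\le(1+r)^{N-1}$, we get
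$$\|(I-\Pi)\psi_j\|_2^2\le\sum_{0\le r<\delta(j)}P(r)^2\le\delta(j)^{2a}.$$

In particular the terms $j\in S$ in (6) vanish. By a union bound over the other $n-N-s$ indices, with probability at least $1-e^{-u}$,
$$|\epsilon'(I-\Pi)\psi_j|\le\sqrt n\,\lambda_S(u)\delta(j)^a=n\lambda w_j\qquad\text{for all }j\in\mathcal D\setminus S.$$
Also $\|\Pi\epsilon\|_n\le\rho$ with probability at least $1-e^{-v}$. Insert both bounds in (6). $\square$

## 5 Proof of Theorem 3.1

### 5.1 The interpolating vector

The function $\varphi$ in (2) has a zero of order $N$ at $y=1$, and
$$\varphi(y)=1+\sum_{l=1}^N(-1)^l\binom Nl y^{la}.$$
All exponents $la$ lie in $[N-\frac12,N^2]$. Thus $\varphi\in C^{N-1}[0,1]$ and, with $K:=(2N^2)^N$,

(i) $\varphi(0)=1$ and $0\le\varphi(y)\le1-y^a$;

(ii) $\varphi^{(r)}(0)=\varphi^{(r)}(1)=0$ for $1\le r\le N-1$;

(iii) $|\varphi^{(N)}(y)|\le Ky^{-1/2}$ for $0<y\le1$.

Fix $z\in\{\pm1\}^s$ and put $z_0:=z_{s+1}:=0$. Let $Q:=0$ outside $[t_0,t_{s+1}]$, and for $1\le k\le s+1$ let
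$$Q(x):=\begin{cases}z_{k-1}\,\varphi(\delta(x)/h_k),&t_{k-1}\le x\le t_{k-1}+h_k,\\ z_k\,\varphi(\delta(x)/h_k),&t_k-h_k\le x\le t_k.\end{cases}\tag{7}$$
Take $q_j:=Q(j)$, $j\in\mathcal D$. By (i) and (3), we have $q_{t_k}=z_k$ for $1\le k\le s$, and
$$|q_j|\le1-(\delta(j)/h_k)^a\le1-w_j,\qquad t_{k-1}<j<t_k.$$
So Lemma 2.1 applies to $q$.

### 5.2 Its $N$th order differences

By (i) and (ii), adjacent pieces of $Q$ have the same value where they meet, and their derivatives of orders $1,\dots,N-1$ vanish there. Hence $Q\in C^{N-1}(\mathbb R)$. By (iii), on $(t_{k-1},t_k)$ without its midpoint,
$$|Q^{(N)}(x)|\le Kh_k^{-a}\Big((x-t_{k-1})^{-1/2}+(t_k-x)^{-1/2}\Big).$$
This bound is integrable, so $Q^{(N-1)}$ is the integral of $Q^{(N)}$. Put $J_i:=\int_{i-1}^i|Q^{(N)}(x)|\,dx$ for $i\in\mathbb Z$. Since $\int_{r-1}^rx^{-1/2}dx\le2r^{-1/2}$,
$$J_{t_{k-1}+r}\le2Kh_k^{-a}\Big(r^{-1/2}+(d_k+1-r)^{-1/2}\Big),\qquad1\le r\le d_k.$$
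Squaring and summing gives
$$\sum_{t_{k-1}<i\le t_k}J_i^2\le16K^2h_k^{-2a}(1+\log d_k).\tag{8}$$

Write $\Delta Q(x):=Q(x)-Q(x-1)$. Because $Q$ vanishes at all integers outside $\mathcal D$,
$$(D'q)_i=\sum_{l=0}^N(-1)^l\binom NlQ(i+l)=(-1)^N\Delta^NQ(i+N),\qquad1\le i\le n.$$
By the mean value theorem, applied $N-1$ times, $\Delta^NQ(i+N)=Q^{(N-1)}(\xi)-Q^{(N-1)}(\xi-1)$ for some $\xi\in[i+1,i+N]$. Thus $|(D'q)_i|\le J_{i+1}+\dots+J_{i+N}$, and Lemma 2.1 yields
$$\Gamma^2(z,w)\le n\|D'q\|_2^2\le nN^2\sum_iJ_i^2.\tag{9}$$
Now (8) and (9) prove (5), since $z$ is arbitrary and $16N^2K^22^{2N-1}=C_N^2$.

### 5.3 Finishing the proof

Let $F$ be the objective function in (1), and let $g:=f-\hat f$. For $0<\tau<1$,
$$F(\hat f)\le F(\hat f+\tau g)\le(1-\tau)F(\hat f)+\tau F(f)-\tau(1-\tau)\|g\|_n^2.$$
Rearranging, dividing by $\tau$ and letting $\tau\downarrow0$ gives $F(\hat f)+\|g\|_n^2\le F(f)$. In other words,
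$$\|\hat f-f^0\|_n^2+\|g\|_n^2\le\|f-f^0\|_n^2-2\epsilon'g/n+2\lambda\big(\|Df\|_1-\|D\hat f\|_1\big).$$
Choose $z\in\{\pm1\}^s$ with $z'D_Sf=\|D_Sf\|_1$. From $z'D_S\hat f\le\|D_S\hat f\|_1$ and the triangle inequality,
$$\|Df\|_1-\|D\hat f\|_1\le z'D_Sg-\|D_{-S}g\|_1+2\|D_{-S}f\|_1.$$
On the event of Lemma 4.1 we conclude that
$$\begin{aligned}\|\hat f-f^0\|_n^2&-\|f-f^0\|_n^2-4\lambda\|D_{-S}f\|_1\\
&\le2\rho\|g\|_n+2\lambda\big(z'D_Sg-\|(1-w)D_{-S}g\|_1\big)-\|g\|_n^2\\
&\le2\big(\rho+\lambda\Gamma(z,w)\big)\|g\|_n-\|g\|_n^2\\
&\le\big(\rho+\lambda\Gamma(z,w)\big)^2.\end{aligned}$$
As $0\le\Gamma(z,w)\le\Gamma(S,w)$, this proves (4). $\square$

## 6 Taking the signs into account

In the bound of Ortelli and van de Geer [2021], a short interval is costly only if the signs at its ends differ. A convex combination of two profiles gives this refinement as well. Let
$$S^\pm:=\{1\le k\le s+1:\ z_{k-1}\ne z_k\}.$$

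**Theorem 6.1** *In (4) one may replace $\Gamma(S,w)$ by $\Gamma(z,w)$, for any $z\in\{\pm1\}^s$ with $z'D_Sf=\|D_Sf\|_1$. Moreover,*
$$\Gamma^2(z,w)\le C_N^2\bigg(\frac{\lambda_S^2(u)}{\lambda^2}\sum_{k=1}^{s+1}(1+\log d_k)+\sum_{k\in S^\pm}\frac n{d_k^{2N-1}}\bigg).$$

**Proof of Theorem 6.1.** The first claim was shown in Subsection 5.3. For the second, let
$$\theta_k:=\frac{\lambda_S(u)h_k^a}{\sqrt n\,\lambda}\in(0,1],\qquad\chi_k(y):=\begin{cases}(1-y^N)^N,&k\in S^\pm,\\1,&k\notin S^\pm.\end{cases}$$
On the $k$th interval in (7), replace $\varphi$ by $\varphi_k:=\theta_k\varphi+(1-\theta_k)\chi_k$. This function satisfies (ii) and $\varphi_k(0)=1$, and $\varphi_k(1)=0$ whenever $z_{k-1}\ne z_k$. So again $Q\in C^{N-1}(\mathbb R)$, $Q(t_k)=z_k$, and $Q$ vanishes outside $(t_0,t_{s+1})$. Since $0\le\varphi_k(y)\le1-\theta_ky^a$ and $w_j=\theta_k(\delta(j)/h_k)^a$ for $t_{k-1}<j<t_k$, we still have $|q_j|\le1-w_j$.

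The binomial expansion gives $|\chi_k^{(N)}|\le K$. Hence (9) remains valid, and (8) becomes
$$\sum_{t_{k-1}<i\le t_k}J_i^2\le32K^2\theta_k^2h_k^{-2a}(1+\log d_k)+2K^2d_kh_k^{-2N}1\{k\in S^\pm\}.$$
Insert this in (9) and use $n\theta_k^2h_k^{-2a}=\lambda_S^2(u)/\lambda^2$. $\square$

By (3), $\lambda_S^2(u)/\lambda^2\le n(2/d_\infty)^{2N-1}$. Theorem 6.1 therefore contains Theorem 1.1 of Ortelli and van de Geer [2021]. It removes their restriction $N\le4$ and their assumption that $d_k\ge N(N+2)$ for $k\in S^\pm$. It also allows the constant in their condition on $\lambda$ to equal $1$.

## 7 Conclusion

The oracle inequality needs only the properties (i)–(iii) of the interpolating profile, and (2) has them for every $N$. Because we integrate $Q^{(N)}$ over unit intervals, the knots, the boundary and short gaps require no separate treatment. We have not tried to optimize $C_N$. As in the original theorem, the admissible values of $\lambda$ depend on $S$.
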